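# A Short Algebraic Proof of the Adjacent-Window Subspace Drift Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the leading expansion for adjacent increments of top-$r$ spectral projectors of rolling sample covariance matrices. For windows of length $W$ under a static Gaussian bulk-plus-spikes null, the expansion is

$$\mathbb{E}\big\|\widehat P_t-\widehat P_{t-1}\big\|_F^2=\frac{2\,\mathfrak d_{\mathrm{sub}}(\Sigma,r)}{(W-1)^2}+o(W^{-2}),$$

uniformly over the spectral class, with $\mathfrak d_{\mathrm{sub}}$ as in Definition 4.1. A spectral projector is idempotent and commutes with its matrix. From these two identities we derive a linearization bound valid for every pair of symmetric matrices, however far they lie from $\Sigma$. One sixth-moment estimate then gives the theorem. The proof is self-contained and uses no conditioning, good events, concentration inequalities, or contour integrals. It also removes the condition $W\gtrsim\log n$.

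## 1 Introduction

### 1.1 The adjacent-window expansion

Given observations $x_s\in\mathbb R^n$ with covariance $\Sigma$, let $\widehat P_t$ be the top-$r$ spectral projector of

$$\widehat\Sigma_t=\frac1W\sum_{s=t-W+1}^{t}x_sx_s^\top .$$

Advancing the window by one step changes this matrix by

$$H_t:=\widehat\Sigma_t-\widehat\Sigma_{t-1}=\frac1W\big(x_tx_t^\top-x_{t-W}x_{t-W}^\top\big).\tag{1}$$

The main theorem of *Overlap-Driven Subspace Drift in Rolling Covariance Windows* [8, Theorem 5.12] is the expansion displayed in the abstract.

Its leading term comes from linearizing the projector at $\Sigma$, and the difficulty lies in the remainder. Relative to the eigengap, the two sample covariances are at distance $\eta\approx W^{-1/2}$ from $\Sigma$ and at distance $h\approx W^{-1}$ from each other. Linearizing each projector separately leaves an error of order $\eta^2\approx W^{-1}$, which is as large as the increment. We show that the error in the difference is at most $5\eta h+24\eta^3$. Both terms have order $W^{-3/2}$.

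### 1.2 Related work

The proof in [8] conditions on the $W-1$ shared observations and expands both projectors around their random covariance on a good event. It computes a conditional variance in the random eigenbasis, transfers it to $\Sigma$ by a contour integral, and removes the truncation. This takes eight auxiliary results and the decomposition from the proof of [8, Theorem 5.11]. The external inputs include second-order projector perturbation theory, effective-rank concentration, a weighted chi-square tail bound, and Gaussian hypercontractivity. We know of no other proof of the statement that is uniform in the dimension.

Koman [6, Proposition 2] states the same leading term for an arbitrary stride, in fixed dimension and with simple eigenvalues. The accompanying remainder bound [6, Proposition 3] has order $\eta^2$. The first-order variance calculation goes back to Anderson [1].

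The closest precedent for our deterministic inequality is due to Koltchinskii and Lounici [4, Lemma 4]; see also [5, Lemma 2]. Within the resolvent framework, they compare the linearization remainders of two small perturbations and obtain a bound of order $\eta h$ for the projector of one isolated eigenvalue. Our bound treats the whole top-$r$ cluster, and its additional cubic term allows it to hold with no smallness condition.

The ingredients of our argument also have precedents. Recovering the off-diagonal blocks of a projector perturbation from commutation, and the diagonal blocks from idempotency, is the method of density-matrix perturbation theory (McWeeny [7]). Sylvester equations for invariant subspaces are central to Davis and Kahan [2], and Jirak and Wahl [3] use contraction arguments for empirical projectors. Lemma 3.1 and its proof are the variational $\sin\Theta$ argument of Vu and Lei [9, Lemma 4.2 and Corollary 4.1]; compare Yu, Wang and Samworth [10]. These references record provenance only, since every estimate we use is proved below.

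### 1.3 Contributions

1. *Global linearization of a projector difference* (Proposition 5.1). Two matrix identities give the remainder bound $5\eta h+24\eta^3$. Only $\Sigma$ needs an eigengap, so the bound can be integrated over the entire sample space.
2. *A short proof of the constant-level expansion* (Theorem 5.2). We obtain [8, Theorem 5.12], including its uniformity, from a finite-sample estimate whose error depends on $\Sigma$ only through the ratio of trace to eigengap. The $r/W^2$ benchmark of [8, Theorem 5.11] follows as Corollary 5.3.

The sign-randomization and minimax results of [8] are separate from its expansion and are not treated here.

### 1.4 Notation

We use the Frobenius inner product $\langle A,B\rangle_F=\operatorname{tr}(A^\top B)$ and its norm, which satisfies $\|AB\|_F\le\|A\|_F\|B\|_F$. For a random matrix or scalar $X$, put $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$. The letter $C$ denotes an absolute constant that may change between occurrences.

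## 2 Setup

Let $1\le r<n$. Throughout, $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and

$$\delta:=\lambda_r-\lambda_{r+1}>0,\qquad \kappa:=\frac{\operatorname{tr}\Sigma}{\delta}\ge1 .$$

For symmetric $A$, let $P(A)$ be the orthogonal projector onto the span of $r$ orthonormal eigenvectors belonging to its $r$ largest eigenvalues. Ties may be resolved in any measurable way. We work in an eigenbasis of $\Sigma$, so that

$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \Pi:=P(\Sigma)=\operatorname{diag}(\pi_1,\dots,\pi_n),\qquad \pi_i=\mathbf 1\{i\le r\}.$$

**Assumption 2.1** (Static Gaussian null). The observations $x_s$ are i.i.d. $N(0,\Sigma)$.

**Assumption 2.2** (Bulk-plus-spikes class). The rank $r$ and the positive constants $m,M,c_\lambda,C_\lambda,c_\delta$ are fixed, and

$$c_\lambda n\le\lambda_i\le C_\lambda n\quad(i\le r),\qquad m\le\lambda_j\le M\quad(j>r),\qquad \delta\ge c_\delta n .$$

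Together these are Assumptions 2.1–2.3 of [8]. The expansion uses Assumption 2.2 only through its consequence

$$\kappa\le\frac{rC_\lambda+M}{c_\delta}.\tag{2}$$

## 3 Auxiliary elementary inputs

Both lemmas in this section are standard.

**Lemma 3.1** (Variational projector bound). *For every symmetric $A$,*

$$\|P(A)-\Pi\|_F\le\frac{2\|A-\Sigma\|_F}{\delta}.$$

*Proof.* The diagonal entries of $P=P(A)$ lie in $[0,1]$ and sum to $r$, so

$$q:=\tfrac12\|P-\Pi\|_F^2=\sum_{i\le r}(1-P_{ii})=\sum_{j>r}P_{jj}.$$

Hence $\langle\Sigma,\Pi-P\rangle_F\ge\lambda_rq-\lambda_{r+1}q=\delta q$. The same calculation in an eigenbasis of $A$ defining $P$ gives $\langle A,P-\Pi\rangle_F\ge0$. Adding the two inequalities,

$$\tfrac\delta2\|P-\Pi\|_F^2\le\langle A-\Sigma,P-\Pi\rangle_F\le\|A-\Sigma\|_F\,\|P-\Pi\|_F .\qquad\square$$

**Lemma 3.2** (Sixth moment of the sample covariance). *If $S_N=N^{-1}\sum_{s=1}^Nx_sx_s^\top$ with $x_s$ i.i.d. $N(0,\Sigma)$, then for every $N\ge1$,*

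$$\|S_N-\Sigma\|_{L^6}\le\frac{C\operatorname{tr}\Sigma}{\sqrt N}.$$

*Proof.* Write $x_{si}=\sqrt{\lambda_i}\,g_{si}$ with independent standard normal $g_{si}$. For fixed $i,j$,

$$(S_N-\Sigma)_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{N}\sum_{s=1}^N\xi_s,\qquad \xi_s=g_{si}g_{sj}-\mathbf 1\{i=j\},$$

where the $\xi_s$ are i.i.d. and centered, with $\mathbb E\xi_s^6\le C$. In the expansion of $\mathbb E(\sum_s\xi_s)^6$, a term vanishes if some index occurs exactly once. The other terms involve at most three distinct indices, so there are at most $3^6N^3$ of them. Each is at most $\mathbb E\xi_1^6$ by Hölder's inequality. Thus $\|(S_N-\Sigma)_{ij}\|_{L^6}^2\le C\lambda_i\lambda_j/N$, and the triangle inequality in $L^3$ gives

$$\|S_N-\Sigma\|_{L^6}^2=\Big\|\sum_{i,j}(S_N-\Sigma)_{ij}^2\Big\|_{L^3}\le\frac CN\sum_{i,j}\lambda_i\lambda_j=\frac{C(\operatorname{tr}\Sigma)^2}{N}.\qquad\square$$

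## 4 Linearized risk

**Definition 4.1** (Spectral difficulty and linear term). As in [8], set

$$\mathfrak d_{\mathrm{sub}}(\Sigma,r)=2\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad
\mathcal L_\Sigma(H)_{ij}=\begin{cases}H_{ij}/|\lambda_i-\lambda_j|,&\pi_i\ne\pi_j,\\[2pt]0,&\pi_i=\pi_j.\end{cases}$$

In particular, $\|\mathcal L_\Sigma(H)\|_F\le\|H\|_F/\delta$.

Under Assumption 2.1 and for $i\ne j$, identity (1) expresses $W(H_t)_{ij}$ as the difference of two independent centered variables of variance $\lambda_i\lambda_j$. Therefore

$$\mathbb E\|\mathcal L_\Sigma(H_t)\|_F^2=2\sum_{i\le r<j}\frac{2\lambda_i\lambda_j}{W^2(\lambda_i-\lambda_j)^2}=\frac{2\,\mathfrak d_{\mathrm{sub}}(\Sigma,r)}{W^2}.\tag{3}$$

## 5 Adjacent-window theory

### 5.1 Two identities for a projector difference

**Proposition 5.1** (Global linearization). *For arbitrary symmetric matrices $A$ and $B$, put*

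$$\eta=\frac{\|A-\Sigma\|_F+\|B-\Sigma\|_F}{\delta},\qquad h=\frac{\|A-B\|_F}{\delta}.$$

*Then*

$$\|P(A)-P(B)-\mathcal L_\Sigma(A-B)\|_F\le5\eta h+24\eta^3 .$$

*Proof.* Dividing $A$, $B$ and $\Sigma$ by $\delta$, we may assume $\delta=1$. Write

$$P=P(A),\quad Q=P(B),\quad D=P-Q,\quad H=A-B,\quad R=D-\mathcal L_\Sigma(H).$$

Lemma 3.1 gives

$$\|D\|_F\le\|P-\Pi\|_F+\|Q-\Pi\|_F\le2\eta.\tag{4}$$

Since $AP=PA$, $BQ=QB$, $P^2=P$ and $Q^2=Q$, we have the exact identities

$$AD-DB=PH-HQ,\qquad PD+DQ=D .$$

Replace the coefficients $A,B$ by $\Sigma$ and $P,Q$ by $\Pi$, keeping $D$ and $H$ unchanged. The residuals are

$$\begin{aligned}
X&:=\Sigma D-D\Sigma-(\Pi H-H\Pi)=(\Sigma-A)D-D(\Sigma-B)-(\Pi-P)H+H(\Pi-Q),\\
Y&:=\Pi D+D\Pi-D=(\Pi-P)D+D(\Pi-Q).
\end{aligned}$$

By (4), the right-hand expressions give $\|X\|_F\le\eta\|D\|_F+2\eta h$ and $\|Y\|_F\le2\eta\|D\|_F$. Because $\Sigma$ and $\Pi$ are diagonal, the defining expressions give

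$$\begin{aligned}
X_{ij}&=(\lambda_i-\lambda_j)D_{ij}-(\pi_i-\pi_j)H_{ij}=(\lambda_i-\lambda_j)R_{ij}&&\text{if }\pi_i\ne\pi_j,\\
Y_{ij}&=(\pi_i+\pi_j-1)D_{ij}=\pm R_{ij}&&\text{if }\pi_i=\pi_j .
\end{aligned}$$

In the first case $|\lambda_i-\lambda_j|\ge1$. Thus $|R_{ij}|\le|X_{ij}|+|Y_{ij}|$ for all $i,j$, and

$$\|R\|_F\le\|X\|_F+\|Y\|_F\le\eta\,\big(2h+3\|D\|_F\big).\tag{5}$$

We use (5) twice. First, $h\le\eta$ and (4) give $\|R\|_F\le8\eta^2$, so

$$\|D\|_F\le\|\mathcal L_\Sigma(H)\|_F+\|R\|_F\le h+8\eta^2 .$$

Inserting this improved bound into (5) gives $\|R\|_F\le5\eta h+24\eta^3$. $\square$

### 5.2 The constant-level expansion

**Theorem 5.2** (Adjacent-window drift expansion). *Under Assumption 2.1, for every $W\ge2$ and for both $V=W$ and $V=W-1$,*

$$\left|\,\mathbb E\big\|\widehat P_t-\widehat P_{t-1}\big\|_F^2-\frac{2\,\mathfrak d_{\mathrm{sub}}(\Sigma,r)}{V^2}\right|\le\frac{C\kappa^6}{W^{5/2}}.\tag{6}$$

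*In particular, with $\alpha_W=(W-1)/W$ and as $W\to\infty$,*

$$\mathbb E\big\|\widehat P_t-\widehat P_{t-1}\big\|_F^2=\frac{2}{\alpha_W^2}\frac{\mathfrak d_{\mathrm{sub}}(\Sigma,r)}{W^2}+o(W^{-2})=\frac{2\,\mathfrak d_{\mathrm{sub}}(\Sigma,r)}{W^2}+o(W^{-2}),$$

*uniformly over all $n$ and all $\Sigma$ satisfying Assumption 2.2.*

*Proof.* Apply Proposition 5.1 with $A=\widehat\Sigma_t$ and $B=\widehat\Sigma_{t-1}$, and write

$$\widehat P_t-\widehat P_{t-1}=L+R,\qquad L=\mathcal L_\Sigma(H_t).$$

Lemma 3.2 with $N=W$ bounds $\eta$. After subtracting $\Sigma$ from each outer product in (1), the same lemma with $N=1$ bounds $h$:

$$\|\eta\|_{L^6}\le C\kappa W^{-1/2},\qquad \|h\|_{L^6}\le C\kappa W^{-1}.$$

Hence $\|L\|_{L^2}\le\|h\|_{L^2}\le C\kappa W^{-1}$. By Hölder's inequality and $\kappa\ge1$,

$$\|R\|_{L^2}\le5\|\eta\|_{L^6}\|h\|_{L^6}+24\|\eta\|_{L^6}^3\le C\kappa^3W^{-3/2}.$$

Cauchy–Schwarz now gives

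$$\Big|\mathbb E\|L+R\|_F^2-\mathbb E\|L\|_F^2\Big|\le2\|L\|_{L^2}\|R\|_{L^2}+\|R\|_{L^2}^2\le C\kappa^6W^{-5/2}.$$

By (3), this is (6) for $V=W$. The case $V=W-1$ follows because $2\mathfrak d_{\mathrm{sub}}=W^2\|L\|_{L^2}^2\le C\kappa^2$ and $0\le(W-1)^{-2}-W^{-2}\le8W^{-3}$. Finally, (2) bounds $\kappa$ uniformly over the class in Assumption 2.2. $\square$

**Corollary 5.3** (Null-increment benchmark). *Under Assumptions 2.1–2.2, there are $c_1,c_2,W_0>0$, depending only on $r$ and the spectral constants, such that for $W\ge W_0$,*

$$c_1\frac r{W^2}\le\mathbb E\big\|\widehat P_t-\widehat P_{t-1}\big\|_F^2\le c_2\frac r{W^2}.$$

*Proof.* Each of the $r(n-r)$ summands in Definition 4.1 lies between $m/(C_\lambda n)$ and $C_\lambda M/(c_\delta^2n)$. Also $1/(r+1)\le(n-r)/n\le1$. Thus $\mathfrak d_{\mathrm{sub}}/r$ lies between two positive constants, and (6) with (2) gives the claim. $\square$

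## 6 Discussion

The proof is short because the difference $P(A)-P(B)$ satisfies exact linear equations. Freezing their coefficients at $\Sigma$ creates errors that each contain a factor $D$ or $H$, so the cancellation between the windows is preserved. The resulting inequality holds even when a sample eigengap closes, which leaves no exceptional event to control. The linear term is taken at $\Sigma$ from the outset, so its second moment is the one-line calculation (3).

**Remark 6.1** (Scope: normalization, Gaussianity, and stride). We record one limitation and two extensions.

First, the benchmarks with denominators $W^2$ and $(W-1)^2$ differ by a relative $O(W^{-1})$ amount, or $O(W^{-3})$ in absolute terms. This is below the $O(W^{-5/2})$ remainder in (6), a rate also implicit in the proof in [8]. Neither argument decides which benchmark is closer at finite $W$.

Second, twelve moments can replace Gaussianity. Suppose that the $x_s$ are i.i.d. and centered with covariance $\Sigma$, and that $\|x_{si}\|_{L^{12}}\le K\sqrt{\lambda_i}$ for every eigenbasis coordinate $i$. Coordinates with $\lambda_i=0$ vanish. For the others, the variables $\xi_s$ in Lemma 3.2 remain i.i.d. and centered, with $\|\xi_s\|_{L^6}\le2K^2$. In (3), the variance $\lambda_i\lambda_j$ becomes $\mathbb E[x_{si}^2x_{sj}^2]$. No other step uses the distribution, so (6) holds with $K^2\kappa$ in place of $\kappa$ and with

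$$2\sum_{i\le r<j}\frac{\mathbb E[x_{si}^2x_{sj}^2]}{(\lambda_i-\lambda_j)^2}$$

in place of $\mathfrak d_{\mathrm{sub}}$. An extension of this kind was anticipated, without proof, in [8, Remark 8.1].

Third, under Assumption 2.1 the windows may be any number $1\le k\le W$ of steps apart. Then $\widehat\Sigma_t-\widehat\Sigma_{t-k}$ is $k/W$ times the difference of two independent copies of $S_k$. The right side of (3) is multiplied by $k$, and Lemma 3.2 gives $\|h\|_{L^6}\le C\kappa\sqrt k/W$. The proof of Theorem 5.2 therefore yields

$$\left|\,\mathbb E\big\|\widehat P_t-\widehat P_{t-k}\big\|_F^2-\frac{2k\,\mathfrak d_{\mathrm{sub}}(\Sigma,r)}{W^2}\right|\le\frac{C\kappa^6k}{W^{5/2}}.$$

This is the mean formula of [6, Proposition 2] with a dimension-free remainder.

## References

[1] T. W. Anderson. Asymptotic theory for principal component analysis. *Ann. Math. Statist.*, 34(1):122–148, 1963.

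[2] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7(1):1–46, 1970.

[3] M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869, 2018.

[4] V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. Henri Poincaré Probab. Stat.*, 52(4):1976–2013, 2016. arXiv:1408.4643.

[5] V. Koltchinskii and K. Lounici. Normal approximation and concentration of spectral projectors of sample covariance. *Ann. Statist.*, 45(1):121–157, 2017. arXiv:1504.07333.

[6] A. Koman. Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.

[7] R. McWeeny. Perturbation theory for the Fock–Dirac density matrix. *Phys. Rev.*, 126(3):1028–1034, 1962.

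[8] *Overlap-Driven Subspace Drift in Rolling Covariance Windows.* Manuscript, June 28, 2026.

[9] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 41(6):2905–2947, 2013.

[10] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.
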